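# Accelerated Random Projection for Sparse Linear Regression: Beating the Kane–Nelson Cost per Nonzero

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the cost of the random projection that precedes a sketched sparse regression. For distortion $\varepsilon$ and failure probability $\delta$, the sparse Johnson–Lindenstrauss transform of Kane and Nelson spends $\mathcal O(p/\varepsilon)$ operations on each nonzero of the input, where $p=\ln(2/\delta)$. For small $\delta$, the factor $1/\varepsilon$ is known to be necessary for sparse matrices. We show that general linear maps can do polynomially better. For every $\eta>0$, we construct a data-independent projection from $\mathbb R^n$ to $\mathcal O(p/\varepsilon^2)$ dimensions that takes $\widetilde{\mathcal O}((p/\varepsilon)^{0.65})$ arithmetic operations per nonzero, plus $n^\eta(p/\varepsilon)^{\mathcal O(1)}$ per vector. With fast matrix multiplication and a larger additive term, the cost per nonzero becomes $\widetilde{\mathcal O}(p^{1/2+\eta}\varepsilon^{-0.65})$. Consequently, all $s$-sparse regressions on an arbitrary data matrix can be preserved at cost $\widetilde{\mathcal O}(s^{1/2+\eta}\varepsilon^{-0.65})$ per nonzero instead of $\widetilde{\mathcal O}(s/\varepsilon)$, plus such an additive term for each feature. The results are asymptotic, and their constants are very large.

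## Introduction

We consider sparse linear regression with a data matrix $X\in\mathbb R^{d\times n}$, whose columns are the $n$ observations, and a response vector $\mathbf y\in\mathbb R^n$. The task is to find $\boldsymbol\beta\in\mathbb R^d$ with at most $s$ nonzero entries for which $\|X^T\boldsymbol\beta-\mathbf y\|_2$ is small.

Zhang et al. (2016) accelerate this task in two phases. They first compress $X$ to rank $k$ by random projection, and then run a proximal gradient method whose iterations cost $\mathcal O(nk+dk)$. Two questions about the first phase remain. Their error bound contains the approximation error of $X$, so it is useful only for nearly low-rank data. Also, the projection spends $k$ operations on each nonzero of $X$, which is as much as $k$ exact gradients.

The first question has a standard answer. Apply to $X^T$ and $\mathbf y$ a random matrix $\Phi\in\mathbb R^{k\times n}$ with the property of Johnson and Lindenstrauss (1984): for each fixed $\mathbf x$,

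$$\Pr\Big[\,\big|\|\Phi\mathbf x\|_2^2-\|\mathbf x\|_2^2\big|\le\varepsilon\|\mathbf x\|_2^2\,\Big]\ge1-\delta. \tag{1}$$

When $p=\ln(2/\delta)$ is of order $s\log(ed/s)$, this preserves every $s$-sparse regression, whatever the spectrum of $X$.

The second question is how fast such a $\Phi$ can be applied to sparse data. Kane and Nelson (2014) achieve $\mathcal O(p/\varepsilon)$ operations per nonzero with a sparse matrix, and Nelson and Nguyễn (2013) show that sparse matrices cannot be much better. To our knowledge, no projection satisfying (1) was known with a polynomially smaller cost per nonzero, apart from those that pay about $\min(n,1/\delta)$ or more for each vector.

We construct one. Each nonzero is added to a few cells of a table, and a fixed linear map is applied to the table at the end. That map makes the contributions of the cells cancel almost completely. What survives is more nearly orthogonal, from one coordinate to another, than the columns of any equally sparse matrix.

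Our contributions are listed below. Here $\eta>0$ is any constant, and time is counted in exact arithmetic operations.

- We construct $n$ unit vectors with pairwise inner products at most $\mu$ in absolute value, each a combination of only $\mathcal O(\mu^{-0.65})$ members of one dictionary of size $\mathcal O(\mu^{-\mathcal O(1)}n^\eta)$.
- We obtain (1) with $k=\mathcal O(p/\varepsilon^2)$ in time $\widetilde{\mathcal O}\big(\|\mathbf x\|_0(p/\varepsilon)^{0.65}+(p/\varepsilon)^{\mathcal O(1)}n^\eta\big)$.
- We compress any sparse regression problem to $\mathcal O(s\log(ed/s)/\varepsilon^2)$ rows at cost $\widetilde{\mathcal O}(s^{1/2+\eta}\varepsilon^{-0.65})$ per nonzero, plus $\widetilde{\mathcal O}((s/\varepsilon)^{K_\eta}n^\eta)$ per feature, where $K_\eta$ depends only on $\eta$.

## Related Work

We review sketching for sparse regression, fast projections, and the sources of our tools.

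### Previous Sketches for Sparse Regression

Pilanci and Wainwright (2016) solve $\ell_1$-constrained least squares by repeated sketching under restricted eigenvalue conditions. Mai et al. (2023) identify $s\log(d/s)/\varepsilon^2$ as the right number of rows for a data-independent sketch. Bourgain, Dirksen, and Nelson (2015) show that sparser matrices suffice when the vectors to be preserved are well spread. We assume nothing about the data, and our concern is the time needed to form the sketch.

### Fast Algorithms for Random Projection

The transform of Ailon and Chazelle (2009), refined by Fandina, Høgsgaard, and Larsen (2022), takes time of order $n\log n$ even on a sparse vector. Sparse transforms (Dasgupta, Kumar, and Sarlós 2010; Kane and Nelson 2014) avoid this cost, but they face a barrier. If a matrix with fewer than $n/(20\ln(1/2\mu))$ rows has $n$ unit columns with pairwise inner products at most $\mu$ in absolute value, then some column has at least $1/(4\mu)$ nonzeros (Nelson and Nguyễn 2013, Lemma 8). Thus it does not help to project sparsely to an intermediate dimension and then project again.

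One nonzero per column suffices if the dimension may grow like $1/\delta$, which is affordable for ordinary least squares (Clarkson and Woodruff 2013) but not for $\delta\approx d^{-s}$. Median-based estimators (Thorup and Zhang 2012) have fast updates, but they do not give a Euclidean embedding or a least squares problem.

Several of our ingredients are known.

- The simplest case of the construction uses the inclusion–exclusion formula of Ryser (1963), and an estimate for permanents in the spirit of Brègman (1973). We work in the polynomial space of Bargmann (1961).
- Decompositions into powers of linear forms were used algorithmically by Pratt (2019). Finite differences of a tabulated polynomial were used by Henzinger and Ragavan (2025).
- Lemma 4 adapts the analysis of matrices with independent columns (Adamczak et al. 2011; Fengler and Jung 2019) and the reduction to flat vectors (Bourgain et al. 2011; Bandeira et al. 2013).
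- Summing tensor products by matrix multiplication appears in Karppa, Kaski, and Kohonen (2018).

The new element is the use of cancellation to obtain incoherence below the sparsity barrier.

## Preliminary and Notation

Throughout, $n\ge2$, $0<\varepsilon,\delta\le1/2$ and $p=\ln(2/\delta)$. We write $\|V\|_*$ for the sum of the singular values of $V$. Real arithmetic and table access have unit cost. Constants in $\mathcal O(\cdot)$ may depend on $\eta$. The notation $\widetilde{\mathcal O}(\cdot)$ also hides powers of the logarithms of $n,d,p,1/\varepsilon$ and $1/\mu$.

**Definition 1** *(Projection)* A random matrix is an $(\varepsilon,\delta)$-projection if it satisfies (1) for every fixed $\mathbf x$.

**Definition 2** *(Incoherence and Restricted Isometry)* A matrix $A$ is $\mu$-incoherent if its columns are unit vectors whose pairwise inner products are at most $\mu$ in absolute value. It has $\mathrm{RIP}(t,\theta)$ if $\big|\|A\mathbf x\|_2^2-\|\mathbf x\|_2^2\big|\le\theta\|\mathbf x\|_2^2$ whenever $\|\mathbf x\|_0\le t$.

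By Gershgorin's theorem, a $\mu$-incoherent matrix has $\mathrm{RIP}(t,t\mu)$.

We give real polynomials the inner product in which the monomials $\mathbf w^\alpha/\sqrt{\alpha!}$ are orthonormal. Let $\boldsymbol\zeta$ have independent standard complex Gaussian entries, with $\mathbb E|\zeta_i|^2=1$. Expanding in monomials gives

$$\langle F,G\rangle=\mathbb E\big[F(\boldsymbol\zeta)\overline{G(\boldsymbol\zeta)}\big],\qquad \big\langle(\mathbf u^T\mathbf w)^r,(\mathbf v^T\mathbf w)^r\big\rangle=r!\,(\mathbf u^T\mathbf v)^r \tag{2}$$

for real vectors $\mathbf u,\mathbf v$.

**Definition 3** *(Seed)* A seed is a sum $f(\mathbf w)=\sum_{l=1}^{\rho}c_l\exp(\mathbf z_l^T\mathbf w)$, with $c_l\in\mathbb R$ and $\mathbf z_l\in\mathbb R^q$, whose lowest nonzero homogeneous Taylor part $F$ has degree $g\ge1$ and norm one. Its peak $Q$ and exponent $\kappa$ are

$$Q=\sup_{\mathbf w\in\mathbb C^q}|F(\mathbf w)|^2e^{-\|\mathbf w\|_2^2},\qquad \kappa=\frac{\ln\rho}{\ln(1/Q)}.$$

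We always have $\rho\ge2$. We also have $Q<1$, because Cauchy–Schwarz gives $|F(\mathbf w)|^2\le\|\mathbf w\|_2^{2g}/g!$.

Besides standard concentration and net bounds, we use four published facts.

**Fact 1** (Krahmer and Ward 2011, Theorem 3.1). If $A$ has $\mathrm{RIP}(t,\varepsilon/4)$ with $t\ge40\ln(4/\delta)$, and $D$ is a diagonal matrix of independent random signs, then $AD$ is an $(\varepsilon,\delta)$-projection.

**Fact 2** (Achlioptas 2003). A normalized matrix of independent random signs with $\mathcal O(p/\varepsilon^2)$ rows is an $(\varepsilon,\delta)$-projection.

**Fact 3** (Ailon and Chazelle 2009). If $n'$ and $1/\delta$ are at most $n^{\mathcal O(1)}$, there is an $(\varepsilon,\delta)$-projection of $\mathbb R^{n'}$ with $\mathcal O(\varepsilon^{-2}\log n)$ rows that can be applied in time $\widetilde{\mathcal O}(n'+\varepsilon^{-2})$.

**Fact 4** (Lotti and Romani 1983). For every $\eta>0$ there is an integer $\nu$ such that an $h\times h^\nu$ matrix and an $h^\nu\times h$ matrix can be multiplied in $\mathcal O(h^{\nu+1+\eta})$ operations.

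## Accelerated Random Projection via Cancellation

We first describe the idea in its simplest form. Give each coordinate $j\in[n]$ its own partition of $m$ variables into $\ell$ equal groups. Represent $j$ by the normalized product of the $\ell$ group sums. By inclusion–exclusion, this polynomial is a combination of $2^\ell$ powers of linear forms with $0/1$ coefficients. There are only $2^m$ such forms, far fewer than there are partitions, and they serve as the cells of our table.

The inner product of two such polynomials is the permanent of a doubly stochastic $\ell\times\ell$ matrix. For dissimilar partitions, it is about $e^{-\ell}$. Hence $2^\ell$ updates buy incoherence $e^{-\ell}$, whereas a sparse matrix would need about $e^\ell$ updates.

The general construction starts from a seed and two integers $\ell,b$. Put $N=q\ell$, $r=g\ell$ and $m=bN$. Let $G$ be the product of $\ell$ copies of $F$ on disjoint sets of variables. Then

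$$\|G\|=1,\qquad |G(\mathbf w)|^2\le Q^\ell e^{\|\mathbf w\|_2^2}\quad\text{for all }\mathbf w\in\mathbb C^N. \tag{3}$$

For $\mathbf l\in[\rho]^\ell$, let $c_{\mathbf l}=\prod_i c_{l_i}$, and let $\mathbf z_{\mathbf l}\in\mathbb R^N$ be the concatenation of $\mathbf z_{l_1},\dots,\mathbf z_{l_\ell}$. Since $G$ is the degree-$r$ part of the corresponding product of copies of $f$,

$$G(\mathbf w)=\frac1{r!}\sum_{\mathbf l\in[\rho]^\ell}c_{\mathbf l}\,(\mathbf z_{\mathbf l}^T\mathbf w)^r. \tag{4}$$

Next we give each coordinate a different copy of $G$. Draw $\lceil\log_2n\rceil$ independent uniform elements $\tau_1,\tau_2,\dots$ of the group $S_N^b$ of $b$-tuples of permutations. If $j-1$ has binary digits $j_1,j_2,\dots$, put $\pi_j=\tau_1^{j_1}\tau_2^{j_2}\cdots$. Stack the $b$ permutation matrices of $\pi_j$ and divide by $\sqrt b$. This gives $U_j\in\mathbb R^{m\times N}$ with orthonormal columns. Coordinate $j$ is represented by the polynomial

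$$\mathbf a_j(\mathbf w)=G(U_j^T\mathbf w)=\frac1{r!}\sum_{\mathbf l}c_{\mathbf l}\,\big((U_j\mathbf z_{\mathbf l})^T\mathbf w\big)^r. \tag{5}$$

Let $\mathcal A$ be the finite set of entries of $\mathbf z_1,\dots,\mathbf z_\rho$. Every vector $U_j\mathbf z_{\mathbf l}$ lies in $\mathcal Z=(b^{-1/2}\mathcal A)^m$, which indexes a table with $M=|\mathcal A|^m$ cells. Define

$$C_{\mathbf z,j}=\sum_{\mathbf l:\,U_j\mathbf z_{\mathbf l}=\mathbf z}c_{\mathbf l},\qquad B_{\alpha,\mathbf z}=\frac{\mathbf z^\alpha}{\sqrt{\alpha!}}\quad(|\alpha|=r).$$

The matrix $B$ has $T=\binom{m+r-1}{r}$ rows. Its column $\mathbf z$ lists the orthonormal coordinates of $(\mathbf z^T\mathbf w)^r/r!$. By (5), column $j$ of $BC$ lists those of $\mathbf a_j$.

**Algorithm 1** Random Projection via Cancellation

> **Input:** $\mathbf x\in\mathbb R^n$, a seed, and integers $\ell,b,k$
>
> *// Random choices, shared by all input vectors:*
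> 1. Draw the permutations $\tau_i$, a diagonal sign matrix $D$, and a normalized $k\times T$ sign matrix $\Omega$.
>
> *// Fill the table:*
>
> 2. Set $\mathbf v=\mathbf 0\in\mathbb R^{\mathcal Z}$.
> 3. For each $j$ with $x_j\ne0$ and each $\mathbf l\in[\rho]^\ell$, add $c_{\mathbf l}D_{jj}x_j$ to the cell $U_j\mathbf z_{\mathbf l}$ of $\mathbf v$.
>
> **Return:** $\Omega B\mathbf v$

### Main Results

We state the results here and prove them in the supplementary materials. The first theorem turns any seed into an incoherent matrix with a sparse factor.

**Theorem 1** *Fix a seed with exponent $\kappa$ and a number $c>\kappa$. There is a constant $K$ such that, for every $\eta>0$ and $\mu\in(0,1]$, the integers $\ell,b$ can be chosen with the following properties.*

1. *$M$ and $T$ are $\mathcal O(\mu^{-K}n^\eta)$, and each entry of $B$ can be computed in time $\widetilde{\mathcal O}(1)$.*
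2. *Each column of $C$ has $\mathcal O(\mu^{-c})$ nonzeros, which can be listed in time $\widetilde{\mathcal O}(\mu^{-c})$.*
3. *With probability at least $1-1/n$, the matrix $BC$ is $\mu$-incoherent.*

This is consistent with the lower bound of Nelson and Nguyễn, which concerns the sparsity of $BC$. Only the sparsity of $C$ enters our cost per nonzero.

The seed $e^w-1$ has $\rho=2$ and $Q=1/e$, so $\kappa=\ln2<0.694$. This is the example described above. Sharing cells among several products gives a smaller exponent.

**Proposition 1** *For every $c>\ln3/\ln(2e)=0.6488\ldots$, there is a seed with $\kappa<c$. In particular, Theorem 1 holds with $c=0.65$.*

Each projection below has a random, data-independent *set-up*, which succeeds with probability at least $1-2/n$. We fix a successful set-up, and the stated probabilities refer to the remaining randomness. Random numbers attached to a coordinate are drawn and stored when first needed, so the time bounds include sampling.

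**Theorem 2** *There is an absolute constant $K_1\ge1$ such that the following hold for every $\eta>0$.*

*(a) There is an $(\varepsilon,\delta)$-projection with $\mathcal O(p/\varepsilon^2)$ rows that can be applied to any $\mathbf x\in\mathbb R^n$ in time*

$$\widetilde{\mathcal O}\Big(\|\mathbf x\|_0\,(p/\varepsilon)^{0.65}+(p/\varepsilon)^{K_1}n^\eta\Big).$$

*(b) Let $\delta$ be a fixed negative power of $n$, let $\varepsilon\ge1/n$, and let $1\le L\le1/\varepsilon$. There is an $(\varepsilon,\delta)$-projection with $\mathcal O(p/\varepsilon^2)$ rows that can be applied in time*

$$\widetilde{\mathcal O}\Big(\|\mathbf x\|_0\,\varepsilon^{-1}L^{-0.35}+\varepsilon^{-2}L^{K_1}n^\eta\Big).$$

Part (b) shows that the gain is not confined to vectors with a huge number of nonzeros. Under its assumptions, fix $a>0$ and suppose that $\varepsilon\le n^{-a}$ and $\|\mathbf x\|_0\ge n^a/\varepsilon$. The choices $L=n^{a/(4K_1)}$ and $\eta=a/4$ improve the Kane–Nelson time by a factor $n^{\Omega(a)}$. If instead $\|\mathbf x\|_0\le1/\varepsilon$, their time is already linear in the size of the output.

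In sparse regression $p$ is large. The next theorem improves the dependence on $p$ and keeps the gain in $\varepsilon$.

**Theorem 3** *For every $\eta>0$ there is a constant $K_\eta$ such that some $(\varepsilon,\delta)$-projection with $\mathcal O(p/\varepsilon^2)$ rows can be applied to any $\mathbf x\in\mathbb R^n$ in time*

$$\widetilde{\mathcal O}\Big(\|\mathbf x\|_0\,p^{1/2+\eta}\varepsilon^{-0.65}+(p/\varepsilon)^{K_\eta}n^\eta\Big).$$

We now return to regression. Let $\mathrm{nnz}$ denote the total number of nonzeros in $X$ and $\mathbf y$.

**Theorem 4** *Let $1\le s\le d$ and $\eta>0$. There is a data-independent random matrix $\Phi$ with $k=\mathcal O(s\log(ed/s)/\varepsilon^2)$ rows such that, for every $X$ and $\mathbf y$, the sketch $W=\Phi X^T$, $\widehat{\mathbf y}=\Phi\mathbf y$ can be computed in time*

$$\widetilde{\mathcal O}\Big(\mathrm{nnz}\cdot s^{1/2+\eta}\varepsilon^{-0.65}+d\,(s/\varepsilon)^{K_\eta}n^\eta\Big).$$

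*With probability at least $0.99$, simultaneously for all $\|\boldsymbol\beta\|_0\le2s$ and all $a\in\mathbb R$,*

$$(1-\varepsilon)\|X^T\boldsymbol\beta-a\mathbf y\|_2^2\le\|W\boldsymbol\beta-a\widehat{\mathbf y}\|_2^2\le(1+\varepsilon)\|X^T\boldsymbol\beta-a\mathbf y\|_2^2.$$

Taking $a=1$ shows that the best $s$-sparse fit to the sketch has squared residual within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the optimum. Taking $a=0$ shows that the restricted eigenvalues used by Zhang et al. (2016) are preserved. A second phase can therefore work on $(W,\widehat{\mathbf y})$ alone, at cost $\mathcal O(dk)$ per gradient, without any low-rank assumption.

For the same guarantee, a Gaussian matrix costs $\widetilde{\mathcal O}(s/\varepsilon^2)$ per nonzero and the Kane–Nelson matrix costs $\widetilde{\mathcal O}(s/\varepsilon)$. Our additive term is dominated once the average feature has $(s/\varepsilon)^{K_\eta}n^\eta$ nonzeros. For dense data, transforms with cost $\widetilde{\mathcal O}(nd)$ remain preferable.

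## Conclusion

We have shown that the sparsity lower bound for random projection does not bound the cost per nonzero, once a polynomial additive term is allowed. The exponent of $p/\varepsilon$ drops from $1$ to $0.65$. We do not reach the ideal time $\widetilde{\mathcal O}(\|\mathbf x\|_0+k)$. Our constants are far too large for practical use, and we report no experiments.

Any better seed immediately improves the exponent. For example, suppose that the $g\times g$ determinant equals $\sum_{l\le R}c_l(\mathbf z_l^T\mathbf w)^g$ with real data. Then $\sum_lc_l(e^{\mathbf z_l^T\mathbf w}-1)^g/\sqrt{g!}$ is a seed with $\rho\le(g+1)R$, and Hadamard's inequality gives $Q\le e^{-g}/g!\le g^{-g}$. If $R=g^{o(g)}$ were possible, Theorem 2(a) would hold with an arbitrarily small exponent. We do not know whether it is.

## Supplementary Materials

### Proof of Theorem 1

The first lemma bounds the inner product of two copies of $G$.

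**Lemma 1** *Let $U,U'\in\mathbb R^{m\times N}$ have orthonormal columns, and let $V=U^TU'$. Then $\|G(U^T\cdot)\|=1$, and for every $\lambda\in(0,1)$,*

$$\big|\langle G(U^T\cdot),G(U'^T\cdot)\rangle\big|\le Q^\ell\lambda^{-r}(1-\lambda)^{-\|V\|_*}.$$

*Proof.* For any two real matrices $U,U'$ of the same size with $N$ columns, (2) and (4) give

$$\langle G(U^T\cdot),G(U'^T\cdot)\rangle=\frac1{r!}\sum_{\mathbf l,\mathbf l'}c_{\mathbf l}c_{\mathbf l'}\big(\mathbf z_{\mathbf l}^TU^TU'\mathbf z_{\mathbf l'}\big)^r.$$

Thus the inner product depends only on $U^TU'$. In particular, $U^TU=I$ implies $\|G(U^T\cdot)\|=\|G\|=1$.

Take a singular value decomposition $V=O_1\Sigma O_2^T$, with singular values $\sigma_i\in[0,1]$. Replacing $U,U'$ by $\Sigma^{1/2}O_1^T,\Sigma^{1/2}O_2^T$ leaves $U^TU'$ unchanged. By (2), the inner product therefore equals

$$\mathbb E\Big[G(O_1\Sigma^{1/2}\boldsymbol\zeta)\,\overline{G(O_2\Sigma^{1/2}\boldsymbol\zeta)}\Big].$$

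Both arguments have squared norm $\sum_i\sigma_i|\zeta_i|^2$. By homogeneity and (3),

$$|G(\mathbf w)|^2=\lambda^{-r}|G(\sqrt\lambda\,\mathbf w)|^2\le Q^\ell\lambda^{-r}e^{\lambda\|\mathbf w\|_2^2}.$$

The variables $|\zeta_i|^2$ are independent standard exponentials. Hence the absolute value of the inner product is at most

$$Q^\ell\lambda^{-r}\,\mathbb E\,e^{\lambda\sum_i\sigma_i|\zeta_i|^2}=Q^\ell\lambda^{-r}\prod_i(1-\lambda\sigma_i)^{-1}.$$

Finally, $1-\lambda\sigma\ge(1-\lambda)^\sigma$ for $\sigma\in[0,1]$. ∎

The second lemma shows that $\|V\|_*$ is small. Its failure probability is $N^{-\Omega(m)}$, while the table has only $2^{\mathcal O(m)}$ cells. This gap allows $n$ to be an arbitrarily large power of $M$.

**Lemma 2** *Let $1/\gamma\ge2$ be an integer, $N\ge e^{8/\gamma}$ and $b\ge4/\gamma^2$. If $V$ is the average of $b$ independent uniform $N\times N$ permutation matrices, then*

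$$\Pr\big[\|V\|_*>\sqrt{2\gamma}\,N\big]\le N^{-\gamma bN/2}.$$

*Proof.* Since $\|V\|_*\le\sqrt N\|V\|_F$, the event implies $\|V\|_F^2>2\gamma N$. The entries of $V$ lie in $[0,1]$, and each row sums to one. Entries of size at most $\gamma$ contribute at most $\gamma N$ to $\|V\|_F^2$, and each row has at most $1/\gamma$ larger entries. So there is a set $H\subset[N]^2$, with exactly $1/\gamma$ positions in each row, on which the entries of $V$ sum to more than $\gamma N$. There are at most $N^{N/\gamma}$ sets with this row size.

Fix such a set $H$. For a uniform permutation $\pi$, let $Y$ count the indices $u$ with $(u,\pi(u))\in H$. Any $i$ given indices are all counted with probability at most $\gamma^{-i}(N-i)!/N!$. Expanding over subsets of indices gives

$$\mathbb E(1+\gamma N)^Y\le\sum_{i=0}^N\binom Ni(\gamma N)^i\gamma^{-i}\frac{(N-i)!}{N!}=\sum_{i=0}^N\frac{N^i}{i!}\le e^N.$$

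The sum of $V$ over $H$ is the average of $b$ independent copies of $Y$. By Markov's inequality and a union bound, the probability in the lemma is at most

$$N^{N/\gamma}\big(e\,\gamma^{-\gamma}N^{-\gamma}\big)^{bN}.$$

The assumptions give $N/\gamma\le\gamma bN/4$ and $e\gamma^{-\gamma}\le e^2\le N^{\gamma/4}$, which completes the proof. ∎

We now prove the theorem. Put $Q'=\rho^{-1/c}$, so that $Q<Q'<1$. Choose $\lambda<1$ close to one, and then a large integer $1/\gamma$, such that

$$Q\lambda^{-g}(1-\lambda)^{-q\sqrt{2\gamma}}\le Q'. \tag{6}$$

Let $A_0=\max(|\mathcal A|,2^{1+g})$. These constants depend only on the seed and $c$. Let $\ell_0$ be an integer with $\ln\ell_0\ge\max\{8/\gamma,\ 6\ln A_0/(\gamma\eta)\}$, and set

$$\ell=\max\Big\{\ell_0,\Big\lceil\frac{\ln(1/\mu)}{\ln(1/Q')}\Big\rceil\Big\},\qquad b=\Big\lceil\frac4{\gamma^2}+\frac{6\ln n}{\gamma N\ln N}\Big\rceil.$$

*Size.* Since $r\le gm$, we have $T\le2^{m+r}\le A_0^m$. Also $M\le A_0^m$. Since $N\ge\ell_0$,

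$$A_0^m\le A_0^{(4/\gamma^2+1)q\ell}\;n^{6\ln A_0/(\gamma\ln N)}=\mathcal O(\mu^{-K}n^\eta),$$

where $K$ does not depend on $\eta$. In particular $m=\widetilde{\mathcal O}(1)$, so each entry of $B$ takes time $\widetilde{\mathcal O}(1)$.

*Sparsity.* A column of $C$ has at most $\rho^\ell\le\rho^{\ell_0}+\rho\mu^{-c}$ nonzeros. Computing $\pi_j$ takes $\mathcal O(m\log n)$ operations. Each address and coefficient then takes $\mathcal O(m)$.

*Incoherence.* For $j\ne j'$, some $\tau_i$ occurs exactly once in $\pi_j^{-1}\pi_{j'}$, either as itself or as its inverse. Conditioning on the other factors shows that this product is uniform on $S_N^b$. Hence $U_j^TU_{j'}$ has the distribution in Lemma 2.

Our choice of $b$ makes the failure probability at most $n^{-3}$ for each pair. With probability at least $1-1/n$, all pairs therefore satisfy $\|U_j^TU_{j'}\|_*\le\sqrt{2\gamma}\,q\ell$. Lemma 1 and (6) then give $\|\mathbf a_j\|=1$ and $|\langle\mathbf a_j,\mathbf a_{j'}\rangle|\le Q'^{\,\ell}\le\mu$. ∎

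### Proof of Proposition 1

Take $g\ge2$ pairs of variables $\mathbf w_i=(w_{i,1},w_{i,2})$ and signs $\xi_{\mathbf e}$ indexed by $\mathbf e\in\{1,2\}^g$. Define

$$f(\mathbf w)=2^{-g/2}\sum_{\mathbf e}\xi_{\mathbf e}\prod_{i=1}^g\big(\exp(w_{i,e_i})-1\big).$$

Each exponential in the expansion uses at most one variable from each pair, so $\rho\le3^g$. The lowest part is $F=2^{-g/2}\sum_{\mathbf e}\xi_{\mathbf e}\prod_iw_{i,e_i}$, which has norm one.

Let $\Gamma$ be the maximum of $|\sum_{\mathbf e}\xi_{\mathbf e}\prod_iw_{i,e_i}|$ over unit vectors $\mathbf w_1,\dots,\mathbf w_g\in\mathbb C^2$. Multilinearity and $\sup_{u\ge0}ue^{-u}=1/e$ give $Q\le\Gamma^2(2e)^{-g}$.

Choose the signs independently at random. The unit sphere of $\mathbb C^2$ has a $1/(2g)$-net with at most $(5g)^4$ points. Replacing the $g$ arguments one at a time shows that $\Gamma$ is at most twice the maximum over tuples of net points.

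At a fixed tuple, the coefficients of the signs have squared moduli summing to one. By Hoeffding's inequality for the real and imaginary parts, the sum exceeds $\sqrt2\,u$ in modulus with probability at most $4e^{-u^2/2}$. A union bound over $(5g)^{4g}$ tuples gives signs with $\Gamma^2=\mathcal O(g\log g)$. For these signs and large $g$,

$$\kappa\le\frac{g\ln3}{g\ln(2e)-\mathcal O(\log g)}.$$

This is less than $c$ for a sufficiently large constant $g$. ∎

### Proof of Theorem 2

From now on, put $t=\lceil40\ln(8/\delta)\rceil=\mathcal O(p)$. We always apply Theorem 1 with $c=0.65$ and with $\eta/2$ in place of $\eta$, so that $MT=\mathcal O(\mu^{-2K}n^\eta)$. Its permutations belong to the set-up.

**Lemma 3** *If $A$ has $\mathrm{RIP}(t,\varepsilon/12)$, $D$ is a random diagonal sign matrix, and $\Omega$ is an independent $(\varepsilon/3,\delta/2)$-projection, then $\Omega AD$ is an $(\varepsilon,\delta)$-projection.*

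*Proof.* By Fact 1, $AD$ is an $(\varepsilon/3,\delta/2)$-projection. The failure probabilities add, and $(1\pm\varepsilon/3)^2\in[1-\varepsilon,1+\varepsilon]$. ∎

*(a)* Take $\mu=\varepsilon/(12t)$, $A=BC$, and $\Omega$ from Fact 2. Lemma 3 shows that Algorithm 1 computes an $(\varepsilon,\delta)$-projection. Filling the table takes $\widetilde{\mathcal O}(\|\mathbf x\|_0\mu^{-0.65}+M)$ operations. The last two products take $\widetilde{\mathcal O}(MT+kT)$.

*(b)* Take $\mu=1/L$. Choose a prime $P\in[P_0,2P_0]$, where $P_0=\lceil12t\log_2n/(\varepsilon L)\rceil$. Following DeVore (2007), associate with $j$ the polynomial over $\mathbb F_P$ whose coefficients are the binary digits of $j-1$. Let $\mathbf d_j\in\mathbb R^{P^2}$ be the normalized indicator of its graph.

Two distinct graphs share at most $\log_2n$ points. Hence the columns $\mathbf d_j\otimes\mathbf a_j$ form a matrix $A$ with incoherence at most $\log_2n/(PL)\le\varepsilon/(12t)$. Apply Lemma 3 with $\Omega$ from Fact 3, which is allowed because $P^2T\le n^{\mathcal O(1)}$.

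To apply $A$, keep one table for each point of $\mathbb F_P^2$. A nonzero of $\mathbf x$ updates $P$ tables, at total cost $\widetilde{\mathcal O}(PL^{0.65})=\widetilde{\mathcal O}(\varepsilon^{-1}L^{-0.35})$. Applying $B$ to all tables, and then $\Omega$, costs $\widetilde{\mathcal O}(P^2MT+\varepsilon^{-2})$.

Both parts follow with $K_1=2K+2$. ∎

### Proof of Theorem 3

**Lemma 4** *Let $\mathbf a_1,\dots,\mathbf a_n$ be the columns of a $\mu$-incoherent matrix. Let all $\mathbf u_j,\mathbf v_j$ be independent and uniform on $\{\pm h^{-1/2}\}^h$, where $h=\lceil C_0\sqrt t\,(1+\ln t)\ln n\rceil$ and $C_0$ is a large absolute constant. With probability at least $1-1/n$, the matrix with columns $\mathbf a_j\otimes\mathbf u_j\otimes\mathbf v_j$ has $\mathrm{RIP}(t,\mu)$.*

*Proof.* Write $\mathbf w_j=\mathbf u_j\otimes\mathbf v_j$, which is a unit vector. For $i\ne j$, put $E^0_{ij}=1$ and $E^1_{ij}=\langle\mathbf a_i,\mathbf a_j\rangle/\mu$. For $e\in\{0,1\}$, let $H^e$ be the symmetric matrix with zero diagonal and entries $E^e_{ij}\langle\mathbf w_i,\mathbf w_j\rangle$. Let $\Delta_e$ be the largest spectral norm of a principal submatrix of $H^e$ of order at most $t$. The Gram matrix in question is $I+\mu H^1$, so it suffices to prove $\Delta_1\le1$.

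*Step 1: indicator vectors.* Fix $e$ and disjoint sets $I,J$ with $1\le|I|\le|J|\le t$, and condition on $(\mathbf w_i)_{i\in I}$. Then

$$\mathbf 1_I^TH^e\mathbf 1_J=\sum_{j\in J}\langle\mathbf r_j,\mathbf w_j\rangle,\qquad \mathbf r_j=\sum_{i\in I}E^e_{ij}\mathbf w_i.$$

The terms are independent, centered bilinear forms in random signs, with standard deviations $\|\mathbf r_j\|_2/h$. By hypercontractivity, their sub-exponential norms are $\mathcal O(\|\mathbf r_j\|_2/h)$. Bernstein's inequality gives an absolute constant $C_1$ such that

$$|\mathbf 1_I^TH^e\mathbf 1_J|\le\frac{C_1|J|\ln n}{h}\max_{j\in J}\|\mathbf r_j\|_2$$

except with probability $n^{-8|J|}$. There are at most $n^{2i}$ pairs with $|J|=i$. So the bound holds for all pairs and both values of $e$, except with probability $2\sum_{i\ge1}n^{-6i}\le1/n$.

Since $|E^e_{ij}|\le1$, we always have $\|\mathbf r_j\|_2^2\le(1+\Delta_0)|I|$. Therefore all disjoint sets $I,J$ of size at most $t$ satisfy

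$$|\mathbf 1_I^TH^e\mathbf 1_J|\le\theta\sqrt{|I||J|},\qquad\theta=\frac{C_1\sqrt t\,\ln n}{h}\sqrt{1+\Delta_0}. \tag{7}$$

*Step 2: general vectors.* Let $\mathbf x$ be nonnegative and $t$-sparse, with sorted entries $x_{(1)}\ge\dots\ge x_{(t)}$ and $x_{(t+1)}=0$. Then $\mathbf x=\sum_i(x_{(i)}-x_{(i+1)})\mathbf 1_{I_i}$, where $I_i$ holds the $i$ largest entries. Moreover,

$$\sum_i(x_{(i)}-x_{(i+1)})\sqrt i=\sum_ix_{(i)}\big(\sqrt i-\sqrt{i-1}\big)\le\sqrt{1+\ln t}\,\|\mathbf x\|_2.$$

Split signed vectors into positive and negative parts and use (7). For $t$-sparse $\mathbf x,\mathbf x'$ with disjoint supports, this gives

$$|\mathbf x^TH^e\mathbf x'|\le2\theta(1+\ln t)\|\mathbf x\|_2\|\mathbf x'\|_2.$$

Since $H^e$ has zero diagonal, $\mathbf x^TH^e\mathbf x=4\,\mathbb E[\mathbf x_S^TH^e\mathbf x_{S^c}]$ for a uniformly random subset $S\subseteq[n]$. Also $\|\mathbf x_S\|_2\|\mathbf x_{S^c}\|_2\le\|\mathbf x\|_2^2/2$. For $C_0\ge8C_1$ we obtain

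$$\Delta_e\le4\theta(1+\ln t)\le\tfrac12\sqrt{1+\Delta_0}.$$

The case $e=0$ forces $\Delta_0\le1$. The case $e=1$ then gives $\Delta_1\le1$. ∎

To prove the theorem, take $\mu=\varepsilon/12$ and add the vectors $\mathbf u_j,\mathbf v_j$ to the set-up. Let $A$ be the matrix of Lemma 4, and take $\Omega$ from Fact 2. By Lemma 3, $\Omega AD$ is an $(\varepsilon,\delta)$-projection.

Identifying $\mathbf u\otimes\mathbf v$ with $\mathbf u\mathbf v^T$, we have

$$AD\mathbf x=\sum_{\mathbf z\in\mathcal Z}B_{\cdot,\mathbf z}\otimes Y_{\mathbf z},\qquad Y_{\mathbf z}=\sum_jC_{\mathbf z,j}D_{jj}x_j\,\mathbf u_j\mathbf v_j^T.$$

Let $n_{\mathbf z}$ be the number of nonzero terms in $Y_{\mathbf z}$. By Theorem 1, $\sum_{\mathbf z}n_{\mathbf z}=\mathcal O(\|\mathbf x\|_0\varepsilon^{-0.65})$, and the terms can be listed in this time up to logarithmic factors.

Each $Y_{\mathbf z}$ is the product of an $h\times n_{\mathbf z}$ matrix and an $n_{\mathbf z}\times h$ matrix. Cut the inner dimension into blocks of length $h^\nu$ and apply Fact 4. This computes $Y_{\mathbf z}$ in $\mathcal O(n_{\mathbf z}h^{1+\eta}+h^{\nu+1+\eta})$ operations. Including the products with $B$ and $\Omega$, the total time is

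$$\widetilde{\mathcal O}\big(\|\mathbf x\|_0\varepsilon^{-0.65}h^{1+\eta}+Mh^{\nu+1+\eta}+MTh^2+kTh^2\big).$$

Since $h=\widetilde{\mathcal O}(\sqrt p)$, the theorem follows. ∎

### Proof of Theorem 4

The vectors $X^T\boldsymbol\beta-a\mathbf y$ with $\|\boldsymbol\beta\|_0\le2s$ lie in a union of at most $(ed/s)^{2s}$ subspaces, each of dimension at most $2s+1$. The unit sphere of each subspace has a $1/4$-net with at most $9^{2s+1}$ points. Apply Theorem 3 with distortion $\varepsilon/2$ and

$$\delta=0.01\cdot9^{-(2s+1)}(ed/s)^{-2s},$$

so that $p=\mathcal O(s\log(ed/s))$.

With probability at least $0.99$, the quadratic form of $\Phi^T\Phi-I$ is at most $\varepsilon/2$ in absolute value on all the nets. The maximum absolute value of a quadratic form on a sphere is at most twice its maximum on a $1/4$-net. This proves the two inequalities.

The time bound follows by applying $\Phi$ to $\mathbf y$ and to each of the $d$ rows of $X$. ∎
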